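\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\es}{\varepsilon_*}

\begin{document}

\title{ML Erasure Decoding of LDPC Codes: Optimal Dispersion at Given Redundancy and Parity-Check Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For fixed integers $3\le J<K$, we consider all linear codes of length $n$, over any field, that have a parity-check matrix with at most $Jn/K$ rows and at most $Jn$ nonzero entries. The smallest block error probability of maximum-likelihood erasure decoding in this class is shown to be $Q((\es-\eps)\sqrt{n/V})+o(1)$. Here $\eps$ is the erasure probability, $\es$ is the Maxwell threshold of the $(J,K)$-regular ensemble, and $V$ is given in closed form. At $\eps=\es-\delta$, with $\delta\to0^+$ and $n\delta^2\to\infty$, the logarithm of this probability is asymptotic to $-n\delta^2/(2V)$. The lower bounds hold for each individual code, with no assumption on degrees or girth. They are attained by the binary Gallager and Richardson--Urbanke ensembles, after expurgation in the second regime. The matching upper bounds replace the rank bounds of Bocharova et al., which we show do not hold as stated. The optimal error exponent is determined to leading order near $\es$, but not exactly at a fixed $\eps<\es$.
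\end{abstract}

\section{Introduction}

On the binary erasure channel (BEC), maximum-likelihood (ML) decoding of a linear code fails exactly when the erased columns of its parity-check matrix are linearly dependent. For low-density parity-check (LDPC) codes, this raises a basic finite-length question: how unlikely can such a dependence be when the matrix is sparse?

Upper bounds are usually averages over the Gallager ensemble \cite{gal} or the Richardson--Urbanke (RU) ensemble \cite{mct}. Union-type bounds use the average spectrum \cite{di,pl}. Bocharova, Kudryashov, Skachek, Rosnes, and Ytrehus \cite[Theorems 3 and 4]{src} proposed bounds based on the rank of submatrices, called R-bounds. For $(3,6)$-regular codes they deduced a threshold of at least $0.48697$. The exact ensemble threshold $\es$, here $0.48815$, is given by the Maxwell construction \cite{mon,mmu}; see also \cite{rank}. Ensemble error exponents were predicted by the nonrigorous cavity method in \cite{mr}. A Gaussian scaling law for belief propagation (BP) decoding of ensembles was proved in \cite{amru}.

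Lower bounds for individual codes have been less precise. The sphere packing bound \cite[Theorem 1]{src} ignores sparsity. The density bounds of Sason and Urbanke \cite{su}, and the related bounds in \cite{bbf,ws}, take sparsity into account, but they concern only first-order behavior. For the $(3,6)$ parameters, \cite{su} limits the threshold to $0.4913$.

In this paper, we obtain upper and lower bounds that agree to second order. Fix integers $3\le J<K$. Let $P^*(n,\eps)$ be the least ML frame error rate (FER) over all parity-check matrices, over all fields, with $n$ columns, at most $Jn/K$ rows and at most $Jn$ nonzero entries. The main result, Theorem~\ref{main}, states that
\[
P^*(n,\eps)=Q\Big((\es-\eps)\sqrt{n/V}\Big)+o(1),\qquad
\ln P^*(n,\es-\delta)\sim-\frac{n\delta^2}{2V},
\]
where $Q$ is the standard Gaussian tail and the second relation requires $\delta\to0^+$ and $n\delta^2\to\infty$. These are the density-constrained counterparts of the normal approximation \cite{ppv} and of moderate deviations \cite{aw}. Both ensembles of \cite{src} attain the first limit, and attain the second after expurgation. Thus, in these regimes, our upper bounds cannot be improved by irregular degrees, by structure, or by larger alphabets.

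The main difficulty is the lower bound, which needs a central limit theorem for the rank of an arbitrary good code. We first show that a code that works near $\es$ is almost regular and has few short cycles. This step replaces parity checks by random observations, as in the interpolation method of \cite{mon}, but uses a correlation inequality instead of a random graph. Correlation inequalities were used earlier to obtain Bethe bounds on arbitrary graphs by Ruozzi \cite{ruo}. For the upper bound, we count codewords in the graph left by BP decoding, an idea from \cite{dm,mmu}, and we run the decoder in continuous time, as in \cite{jl}.

Section~\ref{pre} contains preliminaries. Spectra of residual codes are bounded in Section~\ref{spec}, and finite-length error bounds are given in Section~\ref{bounds}. The main result and numerical values appear in Section~\ref{thr}, and Section~\ref{con} concludes. Appendix~A discusses the R-bounds, and Appendices~B--D contain the longer proofs.

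\section{Preliminaries}\label{pre}

The integers $3\le J<K$ are fixed, $n$ is a multiple of $K$, and $r=Jn/K$. The letters $c,C$ denote positive constants depending on $J,K$ when they are not used as indices, and $h$ is the binary entropy in nats. Let $\mathcal H_n$ be the class of $r\times n$ matrices, over arbitrary fields, with at most $Jn$ nonzero entries. Zero rows are allowed.

Each position belongs to the erasure set $I$ independently with probability $\eps$. Let $H_I$ consist of the erased columns of $H$, and put
\[
N(I)=|I|-\operatorname{rank}H_I,\qquad P_e(H,\eps)=\Pr(N(I)>0),\qquad P^*(n,\eps)=\min_{H\in\mathcal H_n}P_e(H,\eps).
\]

We describe the two binary ensembles together. Let $T\in\{1,J\}$ and $a=J/T$. Each variable node has $a$ sockets in each of $T$ classes. Each class has $r/T$ check nodes with $K$ sockets each. Within each class the sockets are matched uniformly, independently of the other classes. The entries of $H$ are the edge multiplicities modulo $2$, as in \cite{mct}. The case $T=1$ is the RU ensemble, and $T=J$ is the Gallager ensemble. Both lie in $\mathcal H_n$.

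Next we define the constants. Put $Y(s)=1-(1-s)^{K-1}$, and let $B$ be binomial with parameters $(K,s)$. The mean $\E[B\mid B\ge2]$ increases strictly from $2$ to $K$ on $0<s<1$. Let $x$ be the value of $s$ at which it equals $J$, and set
\[
y=Y(x),\qquad \es=x/y^{J-1},\qquad \lambda=xy,\qquad \kappa=y^J=\lambda/\es,\qquad p=(1-x)^K .
\]
Since $\E[B;B\ge2]=KsY(s)$, the equation for $x$ reads
\begin{equation}\label{maxw}
\lambda+Jx(1-y)-\tfrac JK(1-p)=0 .
\end{equation}
This is the Maxwell condition of \cite{mmu}. Define
\begin{equation}\label{V}
\sigma^2=J(2y-1)x(1-x)+\tfrac JK\,p(1-p)-(J-1)\lambda(1-\lambda),\qquad V=\sigma^2/\kappa^2 .
\end{equation}
Positivity of $\sigma^2$ follows from \eqref{int} in Appendix~C.

We use the following standard results.
\begin{itemize}
\item Harris's inequality \cite{har}: two decreasing functions of independent bits have nonnegative covariance.
\item Independent integer-valued log-concave variables $D_1,\dots,D_m$, conditioned on their sum, are negatively associated \cite{efr,jp}. Hence $\E\prod\phi(D_i)\le\prod\E\phi(D_i)$ under the conditional law, for nonincreasing $\phi\ge0$.
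\item Let $M$ be the final value of a martingale, in discrete or continuous time, that starts at $0$ and has jumps bounded by $C$. Let $\langle M\rangle$ be its total predictable variation. Then $\Pr(M\ge u,\langle M\rangle\le w)\le\exp\{-u^2/(2w+2Cu)\}$ for $u,w>0$ \cite{fre,geer}. If $\langle M\rangle/n\to\sigma^2$ in probability along a sequence of such martingales, then $M/\sqrt n$ is asymptotically normal with mean $0$ and variance $\sigma^2$ \cite{hel}.
\item McDiarmid's inequality \cite{mcd}: one erasure changes $N$ by at most $1$, so $\Pr(N\le\E N-u)\le e^{-2u^2/n}$ for $u\ge0$.
\end{itemize}

\begin{lemma}\label{geo}
Let $D\ge2$ be a bounded integer-valued log-concave variable with mean $\mu$. Then, for $0\le u\le1$,
\[
\E u^D\le\frac{u^2}{1+(\mu-2)(1-u)},\qquad \Pr(D=2)\le\frac1{\mu-1}.
\]
\end{lemma}
\begin{IEEEproof}
We may assume $\mu>2$. Let $\pi$ be the law of $D$ and $\gamma$ the geometric law on $\{2,3,\dots\}$ with mean $\mu$. By log-concavity, $\{k:\pi_k\ge\gamma_k\}$ is an interval. Let $\ell(k)$ be the chord of the convex function $u^k$ over this interval, or its tangent if the interval is a point. Then $(\pi_k-\gamma_k)(u^k-\ell(k))\le0$ for all $k$. Summing gives the first bound. For the second, divide by $u^2$ and let $u\to0$.
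\end{IEEEproof}

\begin{lemma}\label{fp}
We have $\sum_{i=0}^{K-2}(1-x)^{-i}\ge3(K-1)$. The function $\Phi(s)=s-\es Y(s)^{J-1}$ satisfies $\Phi(x)=0$, $\Phi'(x)\ge1/3$, and $\Phi(s)\ge(s-x)/3$ on $[x,1]$. In particular, $\es<1$.
\end{lemma}
\begin{IEEEproof}
The function $\chi(s)=sY'(s)/Y(s)=(K-1)/\sum_{i=0}^{K-2}(1-s)^{-i}$ is decreasing. By Lemma~\ref{geo},
\[
\chi(x)=\frac2J\Pr(B=2\mid B\ge2)\le\frac2{J(J-1)}\le\frac13 .
\]
Thus $(J-1)\chi\le2/3$ on $[x,1)$. This gives $\Phi'(x)\ge1/3$ and $\es Y(s)^{J-1}\le x(s/x)^{2/3}\le x+\frac23(s-x)$.
\end{IEEEproof}

\section{Average spectra of residual codes}\label{spec}

A stopping set is a set of variable nodes to which no check has exactly one edge. BP decoding stops at the largest stopping set $S\subseteq I$, which contains the support of every codeword supported in $I$. Let $\Gamma$ be the set of checks adjacent to $S$, and put $v=|S|$ and $m=|\Gamma|$. The residual degree $D_c$ of a check is its number of edges to $S$.

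\begin{lemma}\label{res}
In either ensemble, given $I,S,\Gamma$ with $v>0$, the expected number of codewords of weight $w\le v$ supported in $S$ is at most $(2n)^{J/2}e^{-(m-v)h(w/v)}$.
\end{lemma}
\begin{IEEEproof}
Permuting the sockets of $\Gamma$ within a class does not affect BP decoding, which uses only checks outside $\Gamma$. Hence, in each class independently, the $av$ sockets of $S$ are placed uniformly in the $m_j$ checks of $\Gamma$ of that class, subject to $D_c\ge2$.

Fix a class. The degrees $D_c$ are distributed as independent variables with the log-concave weights $\binom KD$, $2\le D\le K$, conditioned on having sum $av$. Each marginal is log-concave with mean $q+1$, where $q=av/m_j-1\ge1$. The even subsets of the edges of a check are counted by
\[
g_D(z)=\tfrac12(1+z)^D(1+u^D),\qquad u=\frac{1-z}{1+z}.
\]
For $0<z\le1$, negative association and Lemma~\ref{geo} give
\[
\E\prod_cg_{D_c}(z)\le\left[(1+z)^q\left(1-\frac{qz(1-z)}{1+(2q-1)z}\right)\right]^{m_j}.
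\]
Writing $z=e^{-2qt}$ with $t>0$, we have
\[
\frac{1-z^2}{1-z^{1/q}}=1+z\,\frac{\sinh(2q-1)t}{\sinh t}\ge1+(2q-1)z .
\]
By this and Bernoulli's inequality,
\[
1-\frac{qz(1-z)}{1+(2q-1)z}\le1-\frac{qz(1-z^{1/q})}{1+z}\le\left(\frac{1+z^{1+1/q}}{1+z}\right)^q .
\]
Therefore $\E\prod_cg_{D_c}(z)\le(1+z^{1+1/q})^{av-m_j}$. This extends to $z>1$, because there $g_D(z)\le z^Dg_D(1/z)$. Dividing by $z^{aw}$ and minimizing over $z$ bounds the coefficient of $z^{aw}$ by $e^{(av-m_j)h(w/v)}$. The required expectation is thus at most
\[
\binom vw\binom{av}{aw}^{-T}e^{(Jv-m)h(w/v)} .
\]
Now use $e^{\ell h(k/\ell)}/\sqrt{2\ell}\le\binom\ell k\le e^{\ell h(k/\ell)}$ and $(2av)^T\le(2n)^J$.
\end{IEEEproof}

We also need the classical fact that the minimum distance is linear \cite{gal,mct}.

\begin{lemma}\label{dist}
For every sufficiently small $d_0>0$, $\Pr(d_{\min}<d_0n)\to0$ in both ensembles.
\end{lemma}
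\begin{IEEEproof}
A codeword of weight $w\le d_0n$ meets at most $k=\lfloor Jw/2\rfloor$ checks. The expected number of such codewords is at most $\binom nw\binom rk(Kk/n)^{Jw}\le(C\sqrt{w/n})^w$. The sum over $1\le w\le d_0n$ tends to zero if $d_0$ is small.
\end{IEEEproof}

Fix such a $d_0$ with $d_0<\binom K3x^3(1-x)^{K-3}/(2K)$. The \emph{expurgated} ensembles are obtained by conditioning on $d_{\min}\ge d_0n$.

\section{Error probability bounds on the BEC}\label{bounds}

\subsection{Lower bounds for individual codes}

A node of the Tanner graph is \emph{irregular} if it is a variable of degree other than $J$ or a check of degree other than $K$. A variable node is \emph{$L$-regular} if its ball of radius $2L$ induces a tree and contains no irregular node.

\begin{theorem}\label{low}
Let $H\in\mathcal H_n$, and let $f(\eps)=\E N(I)$. For $0<\eps\le1$,
\begin{equation}\label{ent}
f(\eps)\ge n\lambda\ln(\eps/\es).
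\end{equation}
Hence $P_e(H,\eps)\ge1-\exp\{-2n\lambda^2\ln^2(\eps/\es)\}$ for $\eps\ge\es$. Moreover, for every $L\ge1$, all but at most $C_Lf(\es)$ variable nodes are $L$-regular, where $C_L$ depends only on $J,K,L$.
\end{theorem}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

\subsection{Upper bounds for the Gallager and RU ensembles}

Let $m_{\rm odd}$ be the number of checks of odd residual degree.

\begin{theorem}\label{up}
In either ensemble, for every $\eps$ and every integer $1\le d\le n/2$,
\begin{align*}
\Pr(N(I)>0,\ d_{\min}\ge d)\le{}&\Pr(v>0,\ m_{\rm odd}<Jd)\\
&+\E\left[\mathbf 1_{\{v>0\}}\min\left\{1,\ n(2n)^{J/2}e^{-(m-v)h(d/n)}\right\}\right].
\end{align*}
Adding $\Pr(d_{\min}<d)$ gives a bound on the ensemble-average FER.
\end{theorem}
\begin{IEEEproof}
On the event in question, $S$ contains the support of a codeword of weight $w\ge d$. Each check of odd residual degree has a neighbor in $S$ outside that support, so $m_{\rm odd}\le J(v-w)$. If $m_{\rm odd}\ge Jd$, then $d\le w\le v-d$, and so $h(w/v)\ge h(d/n)$. For $m\ge v$, sum Lemma~\ref{res} over these $w$. For $m<v$, the minimum equals $1$.
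\end{IEEEproof}

In words, up to the first term, a code with linear distance is decoded with high probability once the residual checks outnumber the residual variables by a large multiple of $\ln n$.

\section{Threshold, dispersion and reliability}\label{thr}

\begin{theorem}\label{main}
Fix integers $3\le J<K$, and let $n\to\infty$ through multiples of $K$.

(a) Uniformly in $\eps\in[0,1]$,
\[
P^*(n,\eps)=Q\Big((\es-\eps)\sqrt{n/V}\Big)+o(1).
\]
The average FER of the binary Gallager ensemble and that of the binary RU ensemble have the same expansion.

(b) If $\delta_n\to0^+$ and $n\delta_n^2\to\infty$, then
\[
P^*(n,\es-\delta_n)=\exp\left\{-(1+o(1))\frac{n\delta_n^2}{2V}\right\}.
\]
The average FER of either expurgated ensemble has the same form.
\end{theorem}
\begin{IEEEproof}
The error probabilities in (a) are monotone in $\eps$, and $Q$ is continuous. It therefore suffices to take $\eps=\es-z/\sqrt n$ with $z$ fixed. Appendix~C proves the lower bounds for every sequence $H_n\in\mathcal H_n$. Appendix~D proves the upper bounds for the ensemble averages, which are at least $P^*$.
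\end{IEEEproof}

\begin{corollary}\label{rel}
Let $E_-(\eps)$ and $E_+(\eps)$ be the lower and upper limits of $-n^{-1}\ln P^*(n,\eps)$. Then $E_\pm(\es-\delta)\sim\delta^2/(2V)$ as $\delta\to0^+$.
\end{corollary}
\begin{IEEEproof}
Otherwise we could choose $\delta_k\to0^+$ and then $n_k$, with $n_k\delta_k^2\to\infty$, contradicting (b).
\end{IEEEproof}

Table~\ref{tab} gives numerical values. Its last column shows the variance due to the number of erasures alone. The excess of $V$ over it comes from their positions.

\begin{table}[h]
\centering
\caption{Thresholds and dispersions. The density bound is the positive root of $\eps=\frac JK(1-(1-\eps)^K)$.}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$(J,K)$&R-bound \cite{src}&$\es$&Density bound \cite{su}&$V$&$\es(1-\es)$\\\hline
$(3,4)$&0.74547&0.74601&0.74692&0.1937&0.1895\\
$(4,6)$&0.66532&0.66566&0.66574&0.2236&0.2226\\
$(3,6)$&0.48697&0.48815&0.49134&0.2635&0.2499\\
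$(4,8)$&0.49705&0.49774&0.49798&0.2523&0.2500\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{con}

For integer parameters $3\le J<K$, we have determined the dispersion and the moderate-deviation constant of the best linear erasure code with given redundancy and parity-check density. Random regular binary codes attain both. We have not determined the exact optimal exponent at a fixed $\eps<\es$, the rate of convergence in Theorem~\ref{main}, or the answer for noninteger average degrees.

\section*{Appendix A}
\subsection*{The R-bounds}

Theorems 3 and 4 of \cite{src} cannot hold as stated. Take $(J,K)=(3,6)$ and $\eps=1/4$. In both ensembles the first two columns coincide with probability at least $cn^{-3}$, so the average FER is at least $c'n^{-3}$. However, both R-bounds are exponentially small, as we now check. Write $\nu=\alpha n$ for the number of erasures. The terms with $\nu>r$ have exponentially small sum.

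In \cite[Theorem 3]{src}, the binomial probability of $\nu$ erasures is multiplied by at most $e^{nF(\alpha)}$, where $F(\alpha)=(\alpha-\frac12)\ln2+\frac12\ln(1+(1-\alpha)^6)$. This function is convex, vanishes at $0$, is negative on $(0,0.4]$, and is below $0.008$ on $[0.4,0.5]$. The binomial rate function is positive at $0$ and exceeds $0.05$ on $[0.4,0.5]$. Hence the sum is exponentially small.

In \cite[Theorem 4]{src}, both minima are at most $1$, so only $\alpha\in[0.24,0.26]$ needs attention. Let $\mu$ be the inner summation index. If $\mu\le0.23n$, the first minimum is at most $2^{-0.01n}$. Otherwise, the second is at most a polynomial times $2^{n/2}\,0.76^{1.38n}$, which is exponentially small.

The proof in \cite[Appendix B]{src} bounds the probability that a uniform vector on the erased positions has zero syndrome. This probability is at least $2^{-\nu}$, because of the zero vector. The bound claimed there is smaller than $2^{-\nu}$ whenever it gives a nontrivial error estimate.

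\section*{Appendix B}
\subsection*{Proof of Theorem~\ref{low}}

\emph{1) An inequality for one check.} Put $u_*=-\ln y$, $w_*=-\ln(1-x)$, and
\begin{gather*}
u(\alpha)=\ln\max\{1,\alpha/\lambda\},\qquad g(\alpha)=\alpha\big(1-e^{-u(\alpha)}\big)-\lambda u(\alpha),\\
\beta=g(x)-pw_*,\qquad c_0=p(1+Kw_*).
\end{gather*}
The function $g$ is convex and nondecreasing. It vanishes on $[0,\lambda]$, and $g'(\alpha)=1-\lambda/\alpha$ for $\alpha\ge\lambda$. For $k\ge0$ and $\alpha_1,\dots,\alpha_k\in[0,1]$, define
\[
F_k=\sum_{j=1}^k\big(g(\alpha_j)-\beta\big)+\prod_{j=1}^k(1-\alpha_j)-c_0 .
\]
We claim that $F_k\ge0$, with equality only if $k=K$ and all $\alpha_j=x$.

Since $p=(1-x)(1-y)$, the derivative of $g(\alpha)+p\ln(1-\alpha)$ equals
\[
\frac{(\alpha-x)(y-\alpha)}{\alpha(1-\alpha)}
\]
for $\alpha\ge\lambda$. It is negative for $\alpha<\lambda$. Also $\lambda<x<y$. Hence
\begin{equation}\label{tan}
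g(\alpha)-\beta\ge-p\ln(1-\alpha)\qquad(0\le\alpha\le y),
\end{equation}
with equality only at $x$. In particular, $\beta<0$. If all $\alpha_j\le y$, then $F_k\ge pw+e^{-w}-c_0\ge0$, where $w=-\sum\ln(1-\alpha_j)$. The last inequality is strict unless $w=Kw_*$. This proves the claim in this case.

Suppose instead that $\alpha_1>y$. Put $z=(K-2)w_*$. Lemma~\ref{fp} and convexity of the exponential give $(1+e^z)/2\ge3$, so $e^z\ge5$. For $K=4$ the lemma gives $1+e^{z/2}+e^z\ge9$, so $e^z>5.5$. It follows that $\sinh z/z>4/3$, and that $\sinh z/z>3/2$ when $K=4$. In all cases, $\sinh z>(K-1)w_*>1$. Using $\ln(y/x)\le(y^2-x^2)/(2xy)$, we get
\begin{equation}\label{gap}
g(y)-g(x)=y-x-xy\ln\frac yx\ge\frac{(1-x)^2-(1-y)^2}2=p\sinh z>p(K-1)w_* .
\end{equation}
By \eqref{tan}, monotonicity of $g$, and $-\ln(1-y)>1$, we have $g(\alpha)-\beta\ge p\alpha$ on all of $[0,1]$. Let $\Pi=\prod_{j\ge2}(1-\alpha_j)$. Then $\sum_{j\ge2}\alpha_j\ge1-\Pi$, and $g'(y)=1-x$, so
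\begin{align*}
F_k+c_0&\ge g(y)-\beta+(1-x)(\alpha_1-y)+p(1-\Pi)+(1-\alpha_1)\Pi\\
&\ge g(y)-\beta+p .
\end{align*}
The second step uses $\min\{p,1-\alpha_1\}\ge(1-x)(1-\alpha_1)$. Now \eqref{gap} gives $F_k>0$, and the claim is proved.

Call $(\alpha_1,\dots,\alpha_k)$ \emph{standard} if $k=K$ and $|u(\alpha_j)-u_*|\le u_*/(2J)$ for all $j$. Note that $u(x)=u_*$. Compactness and the bound $F_k\ge k|\beta|-c_0$ show that
\begin{equation}\label{stab}
F_k\ge c(1+k)\quad\text{for nonstandard tuples.}
\end{equation}

\emph{2) Replacing checks by pins.} A \emph{pin} is a constraint that sets one coordinate to zero. Start with the space of codewords supported in $I$, whose dimension is $N(I)$. We remove the checks one at a time, in any fixed order, and replace them by independent random pins.

Suppose that the next check $c$ involves the coordinates $i_1,\dots,i_k$. Let $W_1$ be the current solution space with $c$ removed. For $j=1,\dots,k$, let $\mathcal E_j$ be the event that coordinate $i_j$ vanishes on $W_j$, and put $\alpha_j=1-\Pr(\mathcal E_j)$. Obtain $W_{j+1}$ by pinning $i_j$ with probability $1-e^{-u(\alpha_j)}$. The numbers $\alpha_j$ are deterministic, so all erasures and pins are independent. Each pin is absent with probability at least $\lambda$.

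The $k$ pins lower the expected dimension of $W_1$ by exactly $\sum_j\alpha_j(1-e^{-u(\alpha_j)})$. On $\bigcap_j\mathcal E_j$ the pins have no effect and all $k$ coordinates vanish on $W_1$. Hence the check lowers the expected dimension by at most $1-\Pr(\bigcap_j\mathcal E_j)$. The events $\mathcal E_j$ are decreasing in the erasures and in the absences of pins. By Harris's inequality,
\[
R_c:=\Pr\Big(\bigcap_j\mathcal E_j\Big)-\prod_j(1-\alpha_j)\ge0 .
\]

After all checks are removed, the expected dimension is $\sum_i\eps e^{-\Lambda_i}$, where $\Lambda_i$ is the sum of $u(\alpha_j)$ over the edges at $i$. Put $\psi(t)=e^{-t}-1+t\ge0$ and $t_i=\Lambda_i-Ju_*-\ln(\eps/\es)$. Then $\eps e^{-\Lambda_i}=\lambda(1-t_i+\psi(t_i))$. Summing over all steps gives
\begin{align*}
f(\eps)\ge{}&n\lambda\big(1+Ju_*+\ln(\eps/\es)\big)+\lambda\sum_i\psi(t_i)\\
&+\sum_c\Big[\sum_jg(\alpha_j)+\prod_j(1-\alpha_j)-1+R_c\Big].
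\end{align*}
Let $k_c$ be the degree of $c$, and let $F^{(c)}$ be its value of $F_k$. The bracket equals $F^{(c)}+k_c\beta+c_0-1+R_c$. We have $\sum_ck_c\beta\ge Jn\beta$, since $\beta<0$. Also $g(x)=x-\lambda-\lambda u_*$, so \eqref{maxw} gives
\[
n\lambda(1+Ju_*)+Jn\beta+r(c_0-1)=0 .
\]
Therefore
\begin{equation}\label{slack}
f(\eps)\ge n\lambda\ln(\eps/\es)+\lambda\sum_i\psi(t_i)+\sum_c\big(F^{(c)}+R_c\big).
\end{equation}
This proves \eqref{ent}. The bound on $P_e$ follows from McDiarmid's inequality.

\emph{3) Degrees.} From now on, $\eps=\es$. By \eqref{stab} and \eqref{slack}, the sum of $1+k_c$ over nonstandard checks is at most $Cf(\es)$. A variable of degree less than $J$ either meets such a check, or has $t_i\le-u_*/2$ and hence $\psi(t_i)\ge c$. So there are at most $Cf(\es)$ such variables.

The total degree is at most $Jn$. Thus the total excess of the variable degrees over $J$ is at most their total deficit. It follows that the sum of $1+\text{degree}$ over all irregular nodes is at most $Cf(\es)$. By following a path to the nearest irregular node, we see that at most $C_Lf(\es)$ variables lie within distance $4L$ of one.

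\emph{4) Cycles.} Among the remaining variables, let $X$ consist of those whose ball of radius $2L$ contains a cycle. Greedily choose at least $c_L|X|$ of them with disjoint balls. In each of these balls choose a shortest cycle; it has no chord. Apply step 2 with an order in which the checks of the chosen cycles come last.

Consider the first check $c$ removed from a chosen cycle, and list its two neighbors on the cycle as $i_1,i_2$. The rest of the cycle is a path, and no remaining check outside this path involves its variables. Let $\mathcal A$ be the event that:
\begin{itemize}
\item all neighbors of the path's checks that are off the path are unerased;
\item all path variables other than $i_2$ are erased;
\item no pin used in defining $W_2$ lies on the path.
\end{itemize}
Then $\Pr(\mathcal A)\ge c_L$, and $\mathcal A$ does not depend on whether $i_2$ is erased. On $\mathcal A$, the path's checks make its variables nonzero multiples of one another. So $\mathcal E_1$ and $\mathcal E_2$ both hold if $i_2$ is unerased, and both fail otherwise. Harris's inequality, applied conditionally on this erasure bit, gives
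\[
\Pr(\mathcal E_1\cap\mathcal E_2)-\Pr(\mathcal E_1)\Pr(\mathcal E_2)\ge\es(1-\es)\Pr(\mathcal A)^2 .
\]
Every $\alpha_j$ is at most $\es$. Another use of Harris's inequality gives $R_c\ge(1-\es)^{K-1}\es c_L^2$. By \eqref{slack}, $|X|\le C_Lf(\es)$. \hfill$\blacksquare$

\section*{Appendix C}
\subsection*{Proof of the lower bounds in Theorem~\ref{main}}

Let $H=H_n\in\mathcal H_n$ and $\eps=\es-\delta$. In case (a), $\delta=z/\sqrt n$ and we put $b=n^{-1/2}$. In case (b), we put $b=\delta=\delta_n$.

It suffices to treat subsequences on which $P_e$ stays bounded away from $1$. McDiarmid's inequality then gives $f(\eps)=O(\sqrt n)$. Since $f$ is $n$-Lipschitz, $f(\es)=O(nb)$. By Theorem~\ref{low}, for each fixed $L$ all but $o(n)$ variables are $L$-regular.

\emph{1) Local approximation.} Let $\Delta_i(I)=N(I\cup\{i\})-N(I\setminus\{i\})$. It equals $1$ if some codeword supported in $I\cup\{i\}$ is nonzero at $i$, and $0$ otherwise. It is increasing in $I$. Also $f'=\sum_i\E\Delta_i$, so $f$ is convex.

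For $L$-regular $i$, let $\Delta_i^L$ indicate that BP on the ball of radius $2L$ fails to recover $i$, when $i$ and the boundary are treated as erased. For other $i$, put $\Delta^L_i=1$. Supports of codewords are stopping sets, so $\Delta_i\le\Delta_i^L$.

For $L$-regular $i$ and erasure probability $\es$, we have $\E\Delta_i^L=\kappa_L:=y_L^J$, where $x_0=1$, $y_l=Y(x_{l-1})$ and $x_l=\es y_l^{J-1}$. By Lemma~\ref{fp}, $x_l\downarrow x$, and so $\kappa_L\downarrow\kappa$. For fixed $L$, each ball around an $L$-regular node meets boundedly many other such balls. Averages of bounded functions of these balls therefore concentrate, by Chebyshev's inequality.

Let $w_i$ be independent uniform variables on $[0,1]$, and put $I''=\{i:w_i\le\es+\sqrt b\}$. Let $\Sigma(I)=\{i\in I:\Delta_i(I)=1\}$ be the union of the supports of the codewords in $I$. For fixed $L$, the average $n^{-1}\sum_{i\in I''}\Delta_i^L(I'')$ tends to $\es\kappa_L$ in probability. Hence there are $\gamma_n\to0^+$ such that, with probability tending to one,
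\begin{equation}\label{size}
|\Sigma(I'')|\le n\es(\kappa+\gamma_n).
\end{equation}
Choose $s_n\to\infty$ with $s_n\le b^{-1/4}$ and $s_n\gamma_n\to0$. Put $\eps'=\es+s_nb$. By \eqref{ent} and convexity,
\begin{equation}\label{slope}
f(\eps')\ge n\kappa(\eps'-\es)-o(nb),\qquad
f'(\eps')\ge\frac{f(\eps')-f(\es)}{s_nb}\ge n(\kappa-o(1)).
\end{equation}

\emph{2) A martingale and its tilt.} Reveal the erasure bits $\omega_i$ of a set $I'$ in the order of independent uniform marks $\tau_i\in[0,1]$. Let $p_i$ be the conditional mean of $\Delta_i$ given the marks and the earlier bits, when the other bits are independent with mean $\eps'$. Define $p_i^L$ in the same way from $\Delta_i^L$. Both are increasing functions of the earlier bits. For every realization,
\[
N(I')=f(\eps')+M,\qquad M=\sum_ip_i(\omega_i-\eps').
\]
Put $W=\eps'(1-\eps')n^{-1}\sum_ip_i^2$.

For $0\le t=O(b)$, let $\Pr_t$ be the law under which $\omega_i=1$ exactly when $w_i\le\eps'+t\eps'(1-\eps')p_i$. We claim that $W\to\sigma^2$ in probability under $\Pr_t$.

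For large $n$ we have $I_0\subseteq I'\subseteq I''$, where $I_0=\{i:w_i\le\eps'\}$. By monotonicity,
\[
|p_i(I')-p_i^L(I_0)|\le p_i^L(I'')-p_i(I_0).
\]
By \eqref{slope}, the expected average of the right side is at most $\kappa_L-\kappa+o(1)$. The average of $p_i^L(I_0)^2$ converges in probability to its mean $q_L$ on the regular tree at erasure probability $\es$. So it remains to show that $\es(1-\es)q_L\to\sigma^2$.

To compute $q_L$, use two conditionally independent completions of the revealed bits. Given that the root has mark $\tau$, each other variable is erased in both with probability $e=\tau\es+(1-\tau)\es^2$, independently. Let $\xi_l$ and $\zeta_l$ be the probabilities that a variable message and a check message, respectively, are erased in both. Then $\xi_0=1$ and
\[
\zeta_l=2y_l-1+(1-2x_{l-1}+\xi_{l-1})^{K-1},\qquad \xi_l=e\zeta_l^{J-1}.
\]
Since $de=\es(1-\es)\,d\tau$, we have $\es(1-\es)q_L=\int_{\es^2}^{\es}\zeta_L^J\,de$.

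The events involved decrease with $l$, and $x_l^2\le\xi_l\le x_l$. Hence the limits satisfy $\xi\in[x^2,x]$, $\xi=e\zeta^{J-1}$ and
\[
\zeta=G(\xi):=2y-1+(1-2x+\xi)^{K-1}.
\]
On $[x^2,x]$ the derivative of $eG(\xi)^{J-1}$ is at most $1-\Phi'(x)\le2/3$. So the solution is unique and smooth in $e$. It runs from $(\xi,\zeta)=(x^2,y^2)$ at $e=\es^2$ to $(x,y)$ at $e=\es$. It is a stationary point of
\[
\Omega(e;\xi,\zeta)=e\zeta^J+J\Big[(2y-1)\xi+\tfrac1K(1-2x+\xi)^K-\xi\zeta\Big].
\]
Thus $d\Omega/de=\zeta^J$ along the solution, and
\begin{equation}\label{int}
\lim_{L\to\infty}\es(1-\es)q_L=\int_{\es^2}^{\es}\zeta^J\,de=\Omega(\es;x,y)-\Omega(\es^2;x^2,y^2)=\sigma^2 .
\end{equation}
This proves the claim.

\emph{3) Returning to $\eps$.} Form $I$ by keeping each element of $I'$ independently with probability $\eps/\eps'$. Under $\Pr_0$, this is the erasure set of the channel. Setting the removed coordinates to zero gives
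\[
N(I)\ge N(I')-|\Sigma(I')\setminus I| .
\]
Given $I'$, the last term is binomial with variance $o(n)$. Since $\Sigma(I')\subseteq\Sigma(I'')$, on the event \eqref{size} its mean is at most
\[
n(\kappa+\gamma_n)(\eps'-\eps)=n\kappa(\eps'-\eps)+o(nb).
\]
Together with \eqref{slope}, this shows that under $\Pr_t$
\begin{equation}\label{key}
N(I)\ge M-n\kappa\delta-o_P(nb).
\end{equation}

\emph{4) Conclusion.} In case (a), take $t=0$. Then $M$ is a martingale with bounded increments and $\langle M\rangle=nW$. The central limit theorem and \eqref{key} give $\liminf P_e\ge Q(\kappa z/\sigma)=Q(z/\sqrt V)$.

In case (b), fix $\eta>0$ and take $t=(1+\eta)\kappa\delta/\sigma^2$. Under $\Pr_t$, the difference $M-tnW$ is a martingale with bounded increments. So $M=nt\sigma^2(1+o_P(1))$, and \eqref{key} gives $\Pr_t(N(I)>0)\to1$. Similarly, $\sum_ip_i^2(\omega_i-\eps')^2=n\sigma^2+o_P(n)$. The log-likelihood ratio of $\Pr_t$ to $\Pr_0$, on the marks, $I'$ and $I$, is therefore
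\[
\sum_i\ln\big(1+tp_i(\omega_i-\eps')\big)=\tfrac12nt^2\sigma^2(1+o_P(1)).
\]
Changing measure gives
\[
P_e\ge(1-o(1))\exp\big\{-(1+\eta)^3n\delta^2/(2V)\big\}.
\]
Finally, let $\eta\to0$. \hfill$\blacksquare$

\section*{Appendix D}
\subsection*{Proof of the upper bounds in Theorem~\ref{main}}

Keep $\eps,\delta,b$ as in Appendix~C, and put $\rho=b^{3/4}$. Then $n\rho^2\ge n^{1/4}$ for large $n$, and $b^2\ll\rho^2\ll b$.

\emph{1) Exploring the graph.} Start with all sockets unmatched. A variable is \emph{alive} if it is erased and none of its sockets is matched. A check is alive if it has at least two unmatched sockets. An unmatched socket of any other node is \emph{active}. While there is an active socket, choose one by a fixed rule. Match it to a uniform unmatched socket of its class on the other side.

No edge of a stopping set in $I$ is ever matched, because the first such edge would join two alive nodes. At the end, all unmatched sockets belong to alive nodes. So the alive nodes are then exactly $S$ and $\Gamma$.

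In each step, let every candidate partner ring at rate $1$, and take the first to ring. Let $-\ln x_j$ be the total time so far during which check sockets of class $j$ were the candidates. Define $y_j$ in the same way for variable sockets. Stop early if some $x_j$ reaches $x/2$ or some $y_j$ reaches $y/2$. The total time is then bounded.

Let $v$ be the current number of alive variables, $U_j$ the number of unmatched sockets of class $j$ on either side, and $D_c$ the number of unmatched sockets of $c$. The processes
\begin{equation}\label{mart}
\frac v{\prod_jy_j^a},\qquad\frac{U_j}{x_jy_j},\qquad x_j^{-k}\sum_{c\text{ in class }j}\binom{D_c}k\quad(2\le k\le K)
\end{equation}
are martingales. Indeed, during a $y_j$-step, $v$ decreases at rate $av$. During an $x_j$-step, each $k$-subset of the unmatched sockets of a class-$j$ check is destroyed at rate $k$. During either step, $U_j$ decreases at rate $U_j$. Matching the active socket itself changes neither $v$ nor the binomial sums.

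These martingales have bounded jumps and predictable variation $O(n)$. Let $\mathcal G$ be the event that each stays within $n\rho$ of its initial value and that $\big||I|-n\eps\big|\le n\rho$. The martingale tail bound, applied at the exit times, gives $\Pr(\mathcal G^{\rm c})\le Ce^{-cn\rho^2}$. On $\mathcal G$, at all times and up to errors $O(n\rho)$,
\begin{equation}\label{lln}
v=n\es\prod_jy_j^a,\qquad U_j=anx_jy_j,\qquad
\sum_{c\text{ in class }j}\phi(D_c)=\frac{an}K\,\E\phi(\mathrm{Bin}(K,x_j)).
\end{equation}
Here $\phi$ is any bounded function with $\phi(0)=\phi(1)=0$. Such a function is a linear combination of the $\binom Dk$ with $k\ge2$.

\emph{2) The stopping point.} The numbers of active sockets are nonnegative. By \eqref{lln},
\[
x_j\ge\es y_j^{-1}\prod_ky_k^a-O(\rho),\qquad y_j\ge Y(x_j)-O(\rho).
\]
When no active socket remains, both are equalities up to $O(\rho)$.

In particular, $\Phi(\min_jx_j)\ge-O(\rho)$ at all times. The minimum moves continuously from $1$, and $\Phi'(x)>0$. So it cannot pass below $x-C\rho$. Then also $y_j\ge y-O(\rho)$, and there is no early stop. At the end, $\Phi(\max_jx_j)\le O(\rho)$, so Lemma~\ref{fp} gives
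\begin{equation}\label{end}
x_j=x+O(\rho),\qquad y_j=y+O(\rho).
\end{equation}
Counting the checks of residual degree $3$ by \eqref{lln} shows that $m_{\rm odd}\ge J\lceil d_0n\rceil$ on $\mathcal G$, for large $n$.

\emph{3) A martingale for $v-m$.} Put $\theta_j=x/x_j$, $\eta_j=y/y_j$ and $\Pi=\prod_j\eta_j^a$. Define
\[
Z=v\Pi+\sum_j\sum_{c\text{ in class }j}\big[(1-\theta_j)^{D_c}-1+D_c\theta_j\big]-\sum_jU_j\theta_j\eta_j .
\]
The bracket equals $\sum_{k\ge2}(-\theta_j)^k\binom{D_c}k$. So $Z$ is a fixed linear combination of the martingales \eqref{mart}. By \eqref{maxw}, its initial value is $\kappa(|I|-n\es)$.

At the end, on $\mathcal G$, we have $U_j=av$, and every $D_c$ is $0$ or at least $2$. By \eqref{end},
\[
Z=v-m+v\Big[\Pi-1-a\sum_j\theta_j(\eta_j-1)\Big]+\sum_j\sum_{c\in\Gamma\text{ in class }j}(1-\theta_j)^{D_c}=v-m+O(n\rho^2).
\]
Reveal the erasure bits one at a time before the exploration. The final value of $Z$ is then $M-n\kappa\delta$, where $M$ is a martingale that starts at $0$ and has bounded jumps. On $\mathcal G$,
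\begin{equation}\label{surplus}
v-m=M-n\kappa\delta+O(n\rho^2).
\end{equation}

\emph{4) Its variation.} Put $\xi_j=x^2/x_j$ and $\zeta_j=y^2/y_j$. All rates below are computed on $\mathcal G$ from \eqref{lln}, up to $O(n\rho)$.

During an $x_j$-step, a ring at a check with $D$ unmatched sockets changes $Z$ by $\theta_j(\eta_j-\phi_D)$, where $\phi_D=1-(1-\theta_j)^{D-1}$. For $D-1$ distributed as $\mathrm{Bin}(K-1,x_j)$, we have $\E\phi_D=y$ and $\E\phi_D^2=G(\xi_j)$. The variation thus grows at rate
\[
anx_j\theta_j^2\big[y_j\eta_j^2-2\eta_jy+G(\xi_j)\big]=an\xi_j\big[G(\xi_j)-\zeta_j\big].
\]
During a $y_j$-step, the jump is $\theta_j\eta_j-\Pi$ if the ringing socket belongs to an alive variable, and $\theta_j\eta_j$ otherwise. The rate is
\[
U_j\theta_j^2\eta_j^2+av(\Pi^2-2\theta_j\eta_j\Pi)=an\Big[\es\prod_k\zeta_k^a-\xi_j\zeta_j\Big].
\]
In these two kinds of step, $d\xi_j/dt=\xi_j$ and $d\zeta_j/dt=\zeta_j$, respectively. Both rates are therefore $n$ times the time derivative of
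\[
\es\prod_j\zeta_j^a+a\sum_j\Big[(2y-1)\xi_j+\tfrac1K(1-2x+\xi_j)^K-\xi_j\zeta_j\Big].
\]
By \eqref{end}, the exploration contributes $n[\Omega(\es;x,y)-\Omega(\es;x^2,y^2)]+O(n\rho)$ to $\langle M\rangle$. The erasure bits contribute
\[
n\kappa^2\eps(1-\eps)=n\big[\Omega(\es;x^2,y^2)-\Omega(\es^2;x^2,y^2)\big]+O(n\rho).
\]
By \eqref{int}, $\langle M\rangle=n(\sigma^2+O(\rho))$ on $\mathcal G$.

\emph{5) Conclusion.} Apply Theorem~\ref{up} with $d=\lceil d_0n\rceil$, and split according to whether $m-v\ge n\rho^2$. Since $n\rho^2\gg\ln n$, equation \eqref{surplus} gives
\[
\Pr(N(I)>0,\ d_{\min}\ge d)\le\Pr\big(\mathcal G,\ M\ge n\kappa\delta-Cn\rho^2\big)+Ce^{-cn\rho^2}.
\]
In case (a), $n\rho^2=o(\sqrt n)$, so the central limit theorem shows that the right side tends to $Q(z/\sqrt V)$. In case (b), the martingale tail bound and $\delta^2\ll\rho^2\ll\delta$ show that it is at most $\exp\{-(1-o(1))n\delta^2/(2V)\}$. To finish, add $\Pr(d_{\min}<d)$ in case (a), and divide by $\Pr(d_{\min}\ge d)$ in case (b). By Lemma~\ref{dist}, these tend to $0$ and $1$, respectively. \hfill$\blacksquare$

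\end{document}
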